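# A Randomized $O(n^{0.178}\log 2\tau)$-Approximation for Permanent Connected Dominating Set on Dynamic Networks, and an Improved Ratio for Min-Rep

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permanent connected dominating set of a temporal graph is a node set that is connected and dominating at every timestep, so it can serve as a fixed routing backbone. Consider a temporal graph with $n$ nodes and $\tau$ connected snapshots. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $O(n^{\gamma+\varepsilon}\log 2\tau)$-approximation for a smallest such set, where $\gamma=(3-\sqrt7)/2<0.178$. The same method approximates Min-Rep, the minimization form of Label Cover, within $O(n^{\gamma+\varepsilon})$. The best earlier exponent known to us for Min-Rep is $1/3$. Any exponent below $3-2\sqrt2\approx0.172$ for the backbone problem would improve the known ratio for Smallest $m$-Edge Subgraph. For unit disk snapshots and large fixed $\tau$, we also show that the best polynomial-time ratio is $\Theta(\tau)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

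**Keywords:** Permanent connected dominating set · Min-Rep · Approximation algorithm · Temporal graph

## 1 Introduction

Networks of vehicles or satellites change their links continually, often according to a schedule that is known in advance. Such a network can be described by an *evolving graph* [11], a sequence of static graphs on one node set. Casteigts and Flocchini [4] called a node set a *permanent dominating set* if it dominates every graph in the sequence. Mandal and Gupta [19] showed that a greedy algorithm, *GreedyPDS*, finds one within a factor $O(\log n\tau)$ of the optimum, where $n$ is the number of nodes and $\tau$ is the lifetime.

The motivation in [19] is routing and broadcasting. For these tasks the chosen nodes must also be able to pass messages among themselves. We therefore study *permanent connected dominating sets* (PCDS), which are both dominating and connected at every timestep.

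In a static graph, connectivity costs only a constant factor in the approximation ratio [12]. In a temporal graph it changes the problem. Joining two parts of a backbone may need two cooperating nodes, and a node may have different partners at different times. The resulting problem contains Min-Rep, a standard source of hardness in network design. Our main contribution is a better algorithm for covering problems of this kind. Throughout, let
$$\gamma=\frac1{3+\sqrt7}=\frac{3-\sqrt7}{2}=0.1771\ldots$$
We prove the following.

- For every fixed $\varepsilon>0$, minimum PCDS has a randomized polynomial-time $O(n^{\gamma+\varepsilon}\log2\tau)$-approximation. Min-Rep and Minimum Rainbow Subgraph have randomized $O(n^{\gamma+\varepsilon})$-approximations (Theorem 3). This improves the exponent $1/3$ of [6, 23].
- An $O(n^c)$-approximation for PCDS, even for $\tau\le n^2$, gives a randomized $O(n^c\log^2n)$-approximation for Smallest $m$-Edge Subgraph (Theorem 1). The exponent known for that problem is $3-2\sqrt2=0.1715\ldots$, and it is optimal under a conjecture on planted dense subgraphs [7].
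- For unit disk snapshots and large fixed $\tau$, the union of separately computed backbones has the best possible ratio up to a constant factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

We do not close the gap, which is less than $0.006$, between the two exponents. The degree of our polynomial running time depends on $\varepsilon$ and is very large, so the main result is theoretical.

Earlier work is reviewed in Sect. 2, and Sect. 3 fixes the model. Section 4 contains the reductions, the algorithm and its analysis. Unit disk snapshots are treated in Sect. 5, and Sect. 6 lists what remains open.

## 2 Related Works

Guha and Khuller [12] gave logarithmic approximations for connected dominating set in static graphs. For changing graphs, Guibas et al. [13] and Hjuler et al. [14] maintain a backbone that is updated along with the graph. Ros and Ruiz [22] study backbones that disseminate information over time. To our knowledge, the approximability of one backbone that works in every snapshot has not been studied.

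Min-Rep was introduced by Kortsarz [16]. Charikar, Hajiaghayi and Karloff [6] gave an $O(n^{1/3}\log^{2/3}n)$-approximation. Tirodkar and Vishwanathan [23] obtained $O(n^{1/3}\log n)$ for the more general Minimum Rainbow Subgraph problem. For the different problem of satisfying as many constraints as possible in a satisfiable projection game, Chlamtáč et al. [8] obtained exponent about $0.233$ in the worst case and $3-2\sqrt2+\varepsilon$ in a semi-random model.

Our algorithm guesses a few nodes and forms iterated neighbourhoods. This idea comes from the densest subgraph algorithm of Bhaskara et al. [3], which Chlamtáč, Dinitz and Krauthgamer [7] adapted to Smallest $m$-Edge Subgraph. Their algorithms count edges, whereas in our setting many edges may serve the same demand. We also use independent node sampling, as in [6, 7], and partitions into nearly uniform parts, as in Alon et al. [1]. The new ingredient is the analysis in Sect. 4.2, which follows nested subinstances under a gradually changing objective.

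The short connecting paths in Lemma 1 are a standard tool [5, 12]. Taking a union of solutions for individual snapshots appears in [9, 19]. Khodaverdian et al. [15] showed that a similar union is optimal for temporal Steiner networks. Our lower bound in Sect. 5 adapts the subsampling of Label Cover constraints used in [17, 18].

## 3 System Model and Assumptions

A temporal graph is a sequence $G_1,\dots,G_\tau$ of undirected graphs, called *snapshots*, on a set $V$ of $n$ nodes. The whole sequence is given as input. A set $D\subseteq V$ is a PCDS if, for every $t$, it dominates $G_t$ and $G_t[D]$ is connected. Such a set exists exactly when all snapshots are connected, which we assume. Its minimum size is denoted by $OPT$.

**Definition 1 (Pair Cover).** An instance consists of $n$ nodes and $q\ge1$ *demands*. A demand is a nonempty set of ordered pairs $(u,v)$ of nodes, where $u=v$ is allowed. A node set *covers* a demand if it contains both ends of one of its pairs. The goal is to cover all demands with as few nodes as possible.

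In *Minimum Rainbow Subgraph*, the demands are the colour classes of an edge-coloured simple graph. In *Min-Rep*, each side of a bipartite graph is divided into groups, and every nonempty set of edges between two groups is a demand. Both are special cases with $q\le n^2$. *Smallest $m$-Edge Subgraph* asks for the fewest nodes of a graph that induce at least $m$ edges.

Our algorithms always return feasible solutions, and achieve the stated ratio with probability at least $1-1/n$. In Sect. 4 we fix $0<\varepsilon<1$ and assume that $n$ is large in terms of $\varepsilon$. For smaller $n$, the set of all nodes is a constant-factor approximation.

## 4 Finding Permanent Connected Dominating Set for Temporal Graphs

We begin with the limits on what an algorithm can achieve.

**Theorem 1.** *Pair Cover with $n$ nodes and $q$ demands reduces to minimum PCDS with $2n+2$ nodes and lifetime $q$, losing a factor of two. Consequently, the following hold even for lifetimes $\tau\le n^2$.*

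*(a) For every fixed $\delta\in(0,1)$, minimum PCDS has no polynomial-time $2^{\log^{1-\delta}n}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.*

*(b) A polynomial-time $O(n^c)$-approximation for minimum PCDS gives a randomized $O(n^c\log^2n)$-approximation for Smallest $m$-Edge Subgraph.*

*Proof.* Make two copies $v',v''$ of each node $v$, and add two nodes $z',z''$. Create one snapshot for each demand. In it, the singly primed nodes form a clique, the doubly primed nodes form another, and $u'v''$ is an edge for each pair $(u,v)$ of the demand.

The two copies of a pair cover form a PCDS. Conversely, a PCDS dominates $z'$ and $z''$, so it meets both cliques. It therefore contains both ends of a crossing edge in every snapshot, and the corresponding original nodes form a pair cover. Part (a) follows because Min-Rep has the stated hardness [16].

For (b), we build a solution in rounds. Suppose that $m'$ more edges are needed. If $m'<6\ln n$, add the ends of any $m'$ new edges. Otherwise colour the edges not yet induced independently and uniformly with $\lfloor m'/(3\ln n)\rfloor$ colours. An optimal set induces at least $m'$ of these edges, so it sees every colour with probability at least $1-1/n$. An approximate pair cover for the colour classes then supplies at least $m'/(6\ln n)$ new edges, at $O(n^c)$ times the optimal cost. After $O(\log^2n)$ rounds we are done. □

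The next algorithm reduces in the opposite direction.

**Algorithm 1.** ConnectPDS$(G_1,\dots,G_\tau)$

1. Let $D$ be the permanent dominating set returned by *GreedyPDS* [19].
2. While some $G_t[D]$ is disconnected:
   - For every such $t$ and every component $C$ of $G_t[D]$, form a demand. It consists of all pairs $(u,v)$ of nodes outside $D$ such that, in $G_t$, node $u$ has a neighbour in $C$, node $v$ has a neighbour in $D\setminus C$, and $u,v$ are equal or adjacent.
   - Add to $D$ an approximate pair cover for these demands.
3. Return $D$.

**Lemma 1.** *With a $\rho$-approximation for Pair Cover on $n$ nodes and at most $n\tau$ demands, ConnectPDS returns a PCDS of size at most $(1+\ln(n\tau)+\rho\lceil\log_2n\rceil)\,OPT$.*

*Proof.* Step 1 is greedy set cover on $n\tau$ elements, so it selects at most $(1+\ln(n\tau))OPT$ nodes.

Let $D^*$ be an optimal PCDS, and consider the demand for $t$ and $C$. The graph $G_t[D\cup D^*]$ is connected. Take a shortest path in it from $C$ to $D\setminus C$. This path has at least one internal node, and its internal nodes lie in $D^*\setminus D$. If there is a second internal node, it has a neighbour in $D$, because $D$ is dominating. By minimality that neighbour is not in $C$. So the path has at most two internal nodes, and $D^*$ covers the demand.

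Each round therefore adds at most $\rho\,OPT$ nodes. New nodes create no new components, since $D$ dominates them. In a disconnected $G_t[D]$, every component is joined to another one, so the number of components is at least halved. □

### 4.1 Finding a Set that Covers Many Demands

We regard demands as colours. Let $\mathcal T$ be a set of *triples* $(u,v,c)$, where $u,v$ are nodes and $c$ is one of at most $n^3$ colours. For a node set $S$, let $\mathrm{col}(S)$ be the number of colours on triples with both ends in $S$. The *density* of a nonempty set $S$ is $\mathrm{col}(S)/|S|$. A set of triples is *rainbow* if its members have distinct colours and distinct pairs $(u,v)$.

For $P\subseteq\mathcal T$, write $U(P)$ for its set of left ends, $W(P)$ for its set of right ends, and $h(P)$ for its number of distinct pairs $(u,v)$. Neighbourhoods in $P$ are taken in the bipartite graph formed by these pairs.

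There are six projections of a triple onto one or two coordinates. A *fibre* of $P$ is the set of its triples with a given value of a projection. Put $\ell=1+\lfloor5\log_2n\rfloor$ and $L=24\ell^6$.

**Definition 2.** A nonempty set $P$ is *regular* if, for each of the six projections, the sizes of its nonempty fibres differ by a factor of at most $L$.

The number of neighbours of a left end $u$ is the number of $(u,v)$-fibres inside its $u$-fibre. Hence, in a regular set, neighbourhood sizes on the same side differ by a factor of at most $L^2$.

**Lemma 2.** *Every nonempty $P\subseteq\mathcal T$ has a regular subset of size at least $|P|/L$, and can be partitioned in polynomial time into at most $L^2$ regular sets.*

*Proof.* Label each triple by the six numbers $\lfloor\log_2 f\rfloor$, where $f$ ranges over the sizes of its fibres. Let $P'$ be a largest label class, so that $|P'|\ge|P|/\ell^6$. For a projection with label $j$, the set $P'$ has at most $|P|/2^j$ nonempty fibres, each of size less than $2^{j+1}$.

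Repeatedly delete any nonempty fibre whose current size is less than $2^j/(12\ell^6)$, where $j$ is the label of its projection. Over all six projections, at most $|P|/(2\ell^6)$ triples are deleted. The remainder is regular and has at least $|P|/(2\ell^6)$ triples. Removing it from $P$ and repeating gives at most $2\ell^7+1\le L^2$ parts. □

We call the sets in this partition the *parts* of $P$. The algorithm uses a constant $R=R(\varepsilon)$, specified in Sect. 4.2.

**Algorithm 2.** DenseSet$(\mathcal T)$

1. Let $\mathcal P_0$ consist of the parts of $\mathcal T$.
2. For $j=0,\dots,R$:
   - Let $\mathcal Z_j$ consist of the sets $U(P)$, $W(P)$ and all neighbourhoods of single nodes in $P$, for all $P\in\mathcal P_j$.
   - Let $\mathcal P_{j+1}$ consist of $\mathcal P_j$ and the parts of $\{(u,v,c)\in P:u\in Z\}$ and $\{(u,v,c)\in P:v\in Z\}$, for all $P\in\mathcal P_j$ and $Z\in\mathcal Z_j$.
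3. For every $P\in\mathcal P_R$ and every positive integer $t$ for which
$$\rho_1=t|W(P)|/h(P),\qquad \rho_2=t|U(P)|/h(P)$$
are both at most $1$, repeat the following $n^5$ times. Independently sample each left end with probability $\rho_1$ and each right end with probability $\rho_2$. Record the set of sampled nodes.
4. Also record the ends of one triple. Return a recorded nonempty set of maximum density.

We have $|\mathcal Z_j|\le(2n+2)|\mathcal P_j|$ and $|\mathcal P_{j+1}|\le|\mathcal P_j|(1+2L^2|\mathcal Z_j|)$. Since $R$ is constant, the running time is polynomial.

For the analysis, fix a rainbow set $F^*\subseteq\mathcal T$ of $m\ge1$ triples whose ends lie in a set of $k$ nodes. The algorithm does not know $F^*$. We write $\lg$ for the logarithm **to base $n$**, so that $\lg L=o(1)$.

**Definition 3.** A *state* is a triple $(P,F,j)$, where $P\in\mathcal P_j$ and $F$ is a regular subset of $P\cap F^*$. Its *depth* is $j$. A state $(P',F',j')$ *refines* it if $P'\subseteq P$ and $F'\subseteq F$.

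We attach the following numbers to a state.

| Quantity, on the $\lg$ scale | For $P$ | For $F$ |
|---|---|---|
| Left ends | $N_1=\lg\lvert U(P)\rvert$ | $K_1=\lg\lvert U(F)\rvert$ |
| Right ends | $N_2=\lg\lvert W(P)\rvert$ | $K_2=\lg\lvert W(F)\rvert$ |
| Pairs | $H=\lg h(P)$ | $M=\lg\lvert F\rvert$ |
| Average left degree | $A=H-N_1$ | $a=M-K_1$ |
| Average right degree | $B=H-N_2$ | $b=M-K_2$ |
| Sparsity | $I=N_1+N_2-H$ | $J=K_1+K_2-M$ |

They satisfy $0\le M\le H\le2$, $I\ge0$ and $0\le J\le1$, as well as
$$I+A=N_2\le1,\qquad I+B=N_1\le1,\qquad M=J+a+b. \tag{1}$$
Some left end has at least $n^a$ neighbours in $F$, and hence in $P$. The same holds on the right with $n^b$. Regularity of $P$ gives
$$n^A\ge n^a/L^2,\qquad n^B\ge n^b/L^2. \tag{2}$$
If primes denote a refinement, then $K_1'\le K_1$ and regularity of $F$ give
$$a-(M-M')\le a'\le a+o(1), \tag{3}$$
and likewise for $b$.

**Lemma 3.** *For a state of depth at most $R$, let $\mu=\max\{0,\min\{a,b,(M-I)/2\}\}$. With probability at least $1-e^{-n}$, DenseSet returns a set of density at least $n^{\mu-o(1)}$.*

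*Proof.* Let $t=\lfloor n^\mu/L^2\rfloor$. If $t=0$, the ends of one triple suffice. Otherwise $\rho_1=t/n^B$ and $\rho_2=t/n^A$ are at most $1$ by (2), so Step 3 tries this $P$ and $t$.

Consider one trial, with recorded set $S$. Let $X_c$ count the triples of $P$ of colour $c$ whose left and right ends were sampled on their respective sides. Put $\omega=|P|/h(P)\ge1$. Then
$$\mathbb E|S|\le2tn^I,\qquad \sum_c\mathbb EX_c=|P|\rho_1\rho_2=\omega t^2n^I .$$
The set $P$ has at least $n^M$ colours, so each colour has at most $L|P|/n^M$ triples. Thus $\mathbb EX_c\le L\omega t^2n^{I-M}\le L\omega$.

Some left end sees at least $n^a$ colours, and it lies in at most $L\omega n^A$ triples. By regularity, every $(u,c)$-fibre therefore has size at most $L^2\omega n^{A-a}$. Multiplying this bound by $\rho_2$ gives at most $L^2\omega$. The same holds for $(v,c)$-fibres and $\rho_1$.

In $\mathbb EX_c^2$, separate the pairs of triples that are equal, share only the left end, share only the right end, or share neither. This gives
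$$\mathbb EX_c^2\le(1+2L^2\omega+L\omega)\,\mathbb EX_c\le4L^2\omega\,\mathbb EX_c .$$
By Cauchy–Schwarz, $\Pr[X_c>0]\ge\mathbb EX_c/(4L^2\omega)$. Hence $\mathbb E\,\mathrm{col}(S)\ge t^2n^I/(4L^2)$, and
$$\mathbb E\Big[\mathrm{col}(S)-\frac{t|S|}{16L^2}\Big]\ge\frac{t^2n^I}{8L^2}\ge\frac1{8L^2}.$$
The variable in brackets is at most $n^3$, so it is positive with probability at least $n^{-4}$. Except with probability $e^{-n}$, one of the $n^5$ trials has density greater than $t/(16L^2)$. □

### 4.2 Existence of a Good State

It remains to find a state with large $\mu$. Restricting to a node set in $\mathcal Z_j$ removes pairs of $P$, but it may also remove triples of $F$. We accept a restriction when it noticeably decreases $H-\lambda M$. The price $\lambda$ starts high, so that $M$ barely changes, and is then lowered slowly towards $1$.

Put $\sigma=\varepsilon/6$, and let
$$x_i=(1-\sigma)^i/\sigma,\qquad\lambda_i=1+x_i\qquad(0\le i\le T),$$
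where $T$ is the first index with $x_T<\sigma$. Define
$$\eta=\frac{\sigma^2}{2T},\qquad Q=\Big\lceil\frac{4(\lambda_0+1)}{\eta}\Big\rceil .$$
Let $R_T=0$ and $R_{i-1}=Q(R_i+1)$ for $i=T,\dots,0$. Finally, let $R=R_{-1}+\dots+R_{T-1}$. All these constants depend only on $\varepsilon$.

**Definition 4.** A state $(P,F,j)$ is *$i$-stable* if every $Z\in\mathcal Z_{j+R_i}$ that meets $U(F)$ satisfies
$$\lg|Z|-\lambda_i\lg|Z\cap U(F)|\ge N_1-\lambda_iK_1-\eta, \tag{4}$$
and the same condition holds with $W(F),N_2,K_2$ in place of $U(F),N_1,K_1$.

Here the families $\mathcal P_j$ and $\mathcal Z_j$ are defined for all $j$ by the rule in Step 2.

**Lemma 4.** *Every state of depth $j$ has an $i$-stable refinement of depth at most $j+R_{i-1}$ whose value of $H-\lambda_iM$ is no larger.*

*Proof.* Suppose that $Z$ violates (4); the right side is symmetric. Keep only the triples with left end in $Z$. By regularity, $P$ retains at most $L^2|Z|n^A$ pairs and $F$ retains at least $|Z\cap U(F)|n^a/L$ triples.

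By Lemma 2, one part $P'$ of the restricted $P$ contains at least a $1/L^2$ fraction of these triples of $F$. At least a $1/L$ fraction of those form a regular set $F'$. Then $(P',F',j+R_i+1)$ is a refinement, and
$$\begin{aligned}H'-\lambda_iM'&\le\lg|Z|+A-\lambda_i\big(\lg|Z\cap U(F)|+a\big)+o(1)\\&\le H-\lambda_iM-\eta/2 .\end{aligned}$$
Since $H-\lambda_iM$ always lies in $[-2\lambda_0,2]$, at most $Q$ such steps are possible. They add at most $Q(R_i+1)=R_{i-1}$ to the depth. □

By Lemma 2 there is a state $\mathcal S_{-1}$ of depth $0$ with $|F|\ge m/L^3$. For $i=0,\dots,T$, let $\mathcal S_i$ be the $i$-stable refinement of $\mathcal S_{i-1}$ given by Lemma 4. All these states have depth at most $R$. We write $A_i,B_i,I_i,J_i,M_i,a_i,b_i$ for the parameters of $\mathcal S_i$, and put $Y_i=I_i-J_i$.

**Lemma 5.** *We have*
$$\min\{a_0,b_0\}\ge\lg(m/k)-2\sigma-o(1), \tag{5}$$
$$Y_i\le x_iJ_i+2\eta\qquad(0\le i\le T). \tag{6}$$
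*Moreover, there are numbers $e_0,\dots,e_{T-1}\ge0$ with $\sum e_i\le5\sigma$ and $\sum e_i/x_i\le3\sigma$ such that*
$$A_i-A_{i+1}\ge\lambda_i(a_i-a_{i+1})-e_i,\qquad B_i-B_{i+1}\ge\lambda_i(b_i-b_{i+1})-e_i, \tag{7}$$
$$Y_i-Y_{i+1}\le x_i(J_i-J_{i+1})+e_i . \tag{8}$$

*Proof.* In $\mathcal S_{-1}$, both $a$ and $b$ are at least $\lg(m/k)-o(1)$. Passing to $\mathcal S_0$ does not increase $H-\lambda_0M$, so $M$ falls by at most $2/\lambda_0\le2\sigma$. Now (3) gives (5).

For (6), take a node of $W(F)$ in $\mathcal S_i$, and let $Z$ be its neighbourhood in $P$. Then $\lg|Z|\le B+o(1)$ and $\lg|Z\cap U(F)|\ge b-o(1)$. By (4),
$$I=N_1-B\le\lambda_i(K_1-b)+\eta+o(1)\le\lambda_iJ+2\eta .$$

Now let $\Delta$ denote the value in $\mathcal S_i$ minus the value in $\mathcal S_{i+1}$. The depth of $\mathcal S_{i+1}$ exceeds that of $\mathcal S_i$ by at most $R_i$. We may therefore apply the stability of $\mathcal S_i$ to the two sides of the set $P$ of $\mathcal S_{i+1}$. These contain the two sides of its set $F$, so
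$$\Delta N_1\le\lambda_i\Delta K_1+\eta,\qquad\Delta N_2\le\lambda_i\Delta K_2+\eta .$$
Lemma 4 also gives
$$\Delta H\ge\lambda_{i+1}\Delta M=\lambda_i\Delta M-\sigma x_i\Delta M .$$
Put $e_i=\sigma x_i\Delta M+2\eta$. Substituting these three inequalities into the definitions of $A$, $B$ and $I$ yields (7) and $\Delta I\le\lambda_i\Delta J+e_i$. The latter is (8).

Both $\Delta H$ and $\Delta M$ are nonnegative, and each sums to at most $2$ over all $i$. Since $x_i\le2\lambda_{i+1}$, we have $x_i\Delta M\le2\Delta H$. Hence $\sum e_i\le4\sigma+2T\eta\le5\sigma$. Since $x_i\ge\sigma$ for $i<T$, we also have $\sum e_i/x_i\le2\sigma+2T\eta/\sigma=3\sigma$. □

**Theorem 2.** *Suppose that $\mathcal T$ has at most $n^3$ colours and contains a rainbow set of $m$ triples on $k$ nodes. For fixed $\varepsilon$ and large $n$, with probability at least $1-e^{-n}$, DenseSet returns a set of density at least $(m/k)\,n^{-\gamma-\varepsilon}$.*

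*Proof.* Let $\theta\ge0$ be the largest value of $\mu$ among $\mathcal S_0,\dots,\mathcal S_T$, and put
$$\varphi=\min\{a_0,b_0\}-\theta-\sigma .$$
We show that $\varphi\le\gamma+2\sigma$. By (5), this gives $\theta\ge\lg(m/k)-\gamma-5\sigma-o(1)$, and Lemma 3 finishes the proof. We may assume that $\varphi>0$.

*Live states.* Call $\mathcal S_i$ *live* if $a_i$ and $b_i$ both exceed $\theta+\sigma$. By the choice of $\theta$, a live state has $M_i-I_i\le2\theta$. Using (1), we get
$$Y_i\ge a_i+b_i-2\theta>2\sigma . \tag{9}$$
The state $\mathcal S_0$ is live. The state $\mathcal S_T$ is not, because (6) gives $Y_T\le\sigma+2\eta<2\sigma$. Let $s\ge1$ be the first index of a state that is not live.

Define
$$\alpha_i=\max\big\{0,\ \min\{\varphi,\ a_0-\theta-\sigma,\ \dots,\ a_i-\theta-\sigma\}\big\},$$
and define $\beta_i$ in the same way from $b_0,\dots,b_i$. Both sequences are nonincreasing and start at $\varphi$. One of them vanishes at $s$, and by symmetry we assume that $\beta_s=0$.

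For $0\le i<s$, put $p_i=\alpha_i-\alpha_{i+1}$ and $r_i=\beta_i-\beta_{i+1}$. Sums below run over $0\le i<s$ unless stated otherwise. For some $\xi\in[0,1]$,
$$\sum r_i=\varphi,\qquad\sum p_i=\xi\varphi,\qquad\alpha_s=(1-\xi)\varphi .$$
Let
$$\Gamma=\max\Big\{\sum x_ip_i,\ \sum x_ir_i\Big\}>0 .$$

*A lower bound on the degrees.* By (3), we have $p_i\le\max\{0,a_i-a_{i+1}\}\le a_i-a_{i+1}+o(1)$. Summing (7) and using $A_s\ge a_s-o(1)$ from (2) gives
$$A_0\ge a_0+\sum x_i(a_i-a_{i+1})-5\sigma-o(1)\ge\varphi+\sum x_ip_i-6\sigma .$$
The same argument applies to $B_0$, so
$$\max\{A_0,B_0\}\ge\varphi+\Gamma-6\sigma . \tag{10}$$

*A lower bound on the sparsity.* Use (6) for $i=s-1$ and (8) for $i<s-1$. With the convention $1/x_{-1}=0$,
$$J_0\ge\frac{Y_{s-1}}{x_{s-1}}+\sum_{i<s-1}\frac{Y_i-Y_{i+1}}{x_i}-4\sigma=\sum Y_i\Big(\frac1{x_i}-\frac1{x_{i-1}}\Big)-4\sigma .$$
The coefficients in the last sum are positive, and (9) gives $Y_i\ge\alpha_i+\beta_i$ for $i<s$. Substituting this and summing by parts again, we obtain
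$$J_0\ge\sum\frac{r_i}{x_i}+\sum\frac{p_i}{x_i}+\frac{\alpha_s}{x_{s-1}}-4\sigma .$$
By Cauchy–Schwarz, the first sum is at least $\varphi^2/\Gamma$ and the second is at least $\xi^2\varphi^2/\Gamma$. Also $x_{s-1}\varphi\le\sum x_ir_i\le\Gamma$, so the third term is at least $(1-\xi)\varphi^2/\Gamma$. Since $2-\xi+\xi^2\ge7/4$ and $Y_0\ge2\varphi$,
$$I_0=Y_0+J_0\ge2\varphi+\frac{7\varphi^2}{4\Gamma}-4\sigma . \tag{11}$$

*Combining the bounds.* By (1), (10) and (11),
$$1\ge I_0+\max\{A_0,B_0\}\ge3\varphi+\Gamma+\frac{7\varphi^2}{4\Gamma}-10\sigma\ge(3+\sqrt7)\varphi-10\sigma .$$
Hence $\varphi\le\gamma(1+10\sigma)\le\gamma+2\sigma$. □

### 4.3 Approximation Ratio

In Pair Cover, one pair may serve many demands, and there may be more than $n^3$ demands. Sampling the demands handles both differences from Theorem 2. Let $\mathrm{cov}(S)$ be the number of demands covered by $S$.

**Lemma 6.** *Suppose that $q$ demands can be covered by $k$ nodes. In polynomial time, with probability at least $1-(2/3)^n$, we can find a set $S$ with*
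$$\frac{\mathrm{cov}(S)}{|S|}=\Omega\Big(\frac{q}{k\,n^{\gamma+\varepsilon}\log^2n}\Big).$$

*Proof.* Assign each demand to one of its pairs inside a cover of size $k$. The *load* of a pair is the number of demands assigned to it. Pairs of load below $q/(2n^2)$ carry at most half of the demands. The other loads lie in $O(\log n)$ dyadic ranges. So there is a power of two $w$, with $\max\{1,q/(4n^2)\}\le w\le q$, such that the number $m$ of pairs with load in $[w,2w)$ satisfies $mw=\Omega(q/\log n)$. The algorithm tries every $w$ in this range.

Keep each demand independently with probability $1/w$. Each of the $m$ pairs keeps an assigned demand with probability more than $1/2$, independently of the others. Thus, with probability at least $1/2$, the kept demands give a rainbow set of at least $m/2$ triples on $k$ nodes. The expected number of kept demands is at most $4n^2$, so with probability $1-o(1)$ at most $n^3$ are kept. Otherwise we abandon the trial.

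For a fixed set $S$, the number $\mathrm{col}(S)$ of kept demands that it covers satisfies $\mathbb E\,e^{\mathrm{col}(S)}\le e^{2\,\mathrm{cov}(S)/w}$. Therefore
$$\mathrm{col}(S)\le2\,\mathrm{cov}(S)/w+3|S|\ln n \tag{12}$$
fails with probability at most $n^{-3|S|}$. By a union bound, (12) holds for all nonempty $S$ with probability $1-o(1)$.

Let $d=(m/2k)\,n^{-\gamma-\varepsilon}$. With probability at least $1/3$, all these events hold and DenseSet returns $S$ with $\mathrm{col}(S)\ge d|S|$. If $d\ge6\ln n$, then (12) gives $\mathrm{cov}(S)/|S|\ge wd/4$. If $d<6\ln n$, the best single pair already has ratio at least $w/2\ge wd/(12\ln n)$.

Repeat the trial $n$ times for each $w$, and return the best set among all outputs and all single pairs. □

**Theorem 3.** *For every fixed $\varepsilon>0$, there are randomized polynomial-time algorithms with approximation ratio*

*(a) $O(n^{\gamma+\varepsilon}\log2q)$ for Pair Cover;*

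*(b) $O(n^{\gamma+\varepsilon})$ for Min-Rep and Minimum Rainbow Subgraph;*

*(c) $O(n^{\gamma+\varepsilon}\log2\tau)$ for minimum PCDS with connected snapshots.*

*Proof.* Let $k$ be the optimum of the Pair Cover instance. Repeatedly apply Lemma 6 to the demands not yet covered, and add the resulting set. Every round covers a new demand and hence adds a new node, so there are at most $n$ rounds.

Suppose that $q_j$ demands remain before round $j$. With high probability, every round $j$ adds
$$O\big(k\,n^{\gamma+\varepsilon}\log^2n\big)\cdot\frac{q_j-q_{j+1}}{q_j}$$
nodes. The fractions sum to at most $1+\ln q$. Starting from a smaller $\varepsilon$ absorbs the powers of $\log n$, which proves (a). In the same way, (b) follows from $q\le n^2$, and (c) follows from Lemma 1. □

## 5 Finding Permanent Connected Dominating Set for Unit Disk Snapshots

Wireless networks are often modelled by *unit disk graphs*. Nodes are points in the plane, possibly coinciding, and two nodes are adjacent when their distance is at most $1$. For such snapshots and short lifetimes, we determine the best ratio up to a constant factor.

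We use the following form of the PCP and parallel repetition theorems [2, 10, 21]. A *projection game* consists of a biregular bipartite graph and, for every edge $(i,w)$, a map $\pi_{iw}$ from the labels of the left vertex $i$ to the labels of the right vertex $w$. Its *value* is the largest fraction of these maps that one labelling respects. There is an absolute constant $C$ such that, for every fixed $0<\delta<1/2$, it is NP-hard to distinguish value $1$ from value at most $\delta$ in games with at most $\delta^{-C}$ labels per vertex.

**Theorem 4.** *For connected unit disk snapshots, minimum PCDS has a polynomial-time $O(\tau)$-approximation. There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed $\tau$, it has no polynomial-time $c_0\tau$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Connected dominating set has a constant-factor approximation in unit disk graphs [20]. Every superset of a connected dominating set is again one. So the union of the solutions for the $\tau$ snapshots proves the upper bound.

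For the lower bound, put $d=\lfloor\tau/130\rfloor$ and $\delta=d^{-4}$. Take a game as above, with $k$ left vertices and at most $\Lambda=d^{4C}$ labels per vertex.

*Tests.* A *test* $(i,i',w)$ consists of a uniformly random right vertex $w$ and two independent uniformly random neighbours $i,i'$ of it. A *label node* is a pair $(i,\alpha)$, where $\alpha$ is a label of the left vertex $i$. A set of label nodes *passes* the test if it contains $(i,\alpha)$ and $(i',\alpha')$ with $\pi_{iw}(\alpha)=\pi_{i'w}(\alpha')$.

Draw $dk$ independent tests. If the set of all label nodes fails one of them, the game is unsatisfiable and we stop. Otherwise discard every test in which $i=i'$, or in which $i$ or $i'$ occurs in more than $64d$ other tests. The remaining tests form a multigraph of maximum degree at most $65d$ on the left vertices. Greedily divide it into $\tau\ge130d$ matchings, some of which may be empty.

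*Snapshots.* The nodes are the label nodes and hubs $z_0,\dots,z_k$. Each matching gives one snapshot. Number its tests $0,\dots,g-1$, and place $z_j$ at $(2j,0)$ for $0\le j\le g$. For the $j$th test $(i,i',w)$, give the labels of $w$ distinct rational heights $y(\cdot)\in[0,1/2]$. Place
$$(i,\alpha)\ \text{at}\ \big(2j+\tfrac12,\ y(\pi_{iw}(\alpha))\big),\qquad(i',\alpha)\ \text{at}\ \big(2j+\tfrac32,\ y(\pi_{i'w}(\alpha))\big).$$
All other nodes go to the origin.

The hubs dominate the snapshot. The edges crossing the vertical line at $2j+1$ are exactly the pairs that pass test $j$, so the snapshot is connected. A connected dominating set must dominate $z_0$ and $z_g$, and must therefore cross all these lines. Hence every PCDS passes all remaining tests. If the game has value $1$, the hubs and a satisfying labelling form a PCDS of size $2k+1\le3k$.

*Games of value at most $\delta$.* The probability that $i=i'$ is the reciprocal of the right degree, which is at most the value. By Markov's inequality, a test is discarded with probability at most $\delta+1/16\le1/12$. So, with probability at least $2/3$, at least $3dk/4$ tests remain.

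Let $c=\min\{1/260,1/(8C)\}$. Call a set of label nodes *light* if it has at most $cdk$ members and at most $d$ labels for each vertex.

A fixed light set passes a random test with probability at most $d^2\delta=d^{-2}$. To see this, give each left vertex a random label from the set, and label each right vertex by projecting an independent random label of a random neighbour. Use arbitrary labels where the set offers none. The expected fraction of maps respected is at least $d^{-2}$ times the passing probability.

There are at most $\Lambda^{cdk}(1+1/\Lambda)^{k\Lambda}\le e^kd^{dk/2}$ light sets. For large $d$, the probability that one of them passes at least $dk/2$ tests is therefore at most
$$e^kd^{dk/2}\cdot2^{dk}d^{-dk}\le\big(2e/\sqrt d\big)^{dk}\le1/6 .$$

Thus, with probability at least $1/2$, at least $3dk/4$ tests remain and no light set passes $dk/2$ tests. Suppose that a PCDS then had at most $cdk$ nodes. At most $ck$ vertices would have more than $d$ labels in it. These vertices lie in at most $65cdk\le dk/4$ remaining tests. Deleting their labels and the hubs would leave a light set that passes at least $dk/2$ tests, a contradiction.

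So $OPT\le3k$ always holds for games of value $1$, while $OPT>cdk$ holds with probability at least $1/2$ for games of value at most $\delta$, unless we have already stopped. An approximation ratio below $cd/3$ would therefore give $\mathrm{NP}\subseteq\mathrm{BPP}$. □

## 6 Conclusion

Requiring a permanent dominating set to be connected turns a set cover problem into Pair Cover, up to logarithmic factors. We gave a randomized polynomial-time approximation for it with exponent $(3-\sqrt7)/2+\varepsilon$, which also improves the exponent $1/3$ for Min-Rep and Minimum Rainbow Subgraph. For unit disk snapshots and large fixed lifetime, the best ratio is linear in the lifetime unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Whether the exponent $3-2\sqrt2+\varepsilon$ can be reached remains open. Our analysis loses it in the estimate $2-\xi+\xi^2\ge7/4$: a constant $2$ in (11) in place of $7/4$ would give exactly that exponent. It would also be useful to obtain a comparable ratio with a practical running time.
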